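# ANGLE TEST AND RATE OF CONVERGENCE OF THE VARIABLE METRIC METHOD WITH LIMITED STORAGE

Claude

*Autonomous unpublished manuscript*

This paper studies how the restart test in Lukšan's $m$-step BFGS algorithm affects the asymptotic rate of convergence. The line search is perfect, and the objective function is uniformly convex with continuous second derivatives. Let $\varepsilon$ be the threshold of the test and let the condition number of the Hessian matrix at the minimizer be at most a large number $\kappa$. For $m=1$, the worst-case number of iterations that reduces the error in the function value by the factor $e$ has the exact order $\min(\kappa,\varepsilon\kappa+\varepsilon^{-2})$. With the best threshold it is asymptotic to $(\kappa^2/32)^{1/3}$. For every fixed $m\ge2$ it is at least proportional to $\kappa$, whatever the threshold and the free parameters are.

## 1. INTRODUCTION

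We consider the minimization of a function $F(x)$, $x\in R_n$, whose Hessian matrix is continuous and bounded below by a positive multiple of the unit matrix $I$. We place the minimizer at the origin, suppose $F(0)=0$, and denote the Hessian matrix there by $G$. For large $n$, results about groups of $n$ iterations say little, and one needs bounds in terms of the condition number $\operatorname{cond}G$.

The $m$-step BFGS method of Lukšan [8], which is closely related to the methods of Shanno [13] and Nocedal [9], has the form

$$x_{k+1}=x_k+\alpha_ks_k. \tag{1.1}$$

As in the theoretical part of [8], the line search is perfect throughout this paper. We write $F_k=F(x_k)$, $g_k=g(x_k)$ for the gradient, $d_k=x_{k+1}-x_k$, $y_k=g_{k+1}-g_k$ and $\sigma_k=y_k^Td_k$. A matrix $H_k$ is obtained from $I$ by the updates

$$H:=\gamma V_i^THV_i+\frac{\varrho}{\sigma_i}d_id_i^T,\qquad V_i=I-\frac{1}{\sigma_i}y_id_i^T. \tag{1.2}$$

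Here $i$ runs, oldest first, over the last $m$ steps, or over all steps since the last start if there are fewer. The free parameters $\gamma,\varrho>0$ may differ in each update of each iteration. The direction $s_k=-H_kg_k$ is accepted if

$$c_k=\frac{g_k^TH_kg_k}{\|g_k\|\,\|H_kg_k\|}\ge\varepsilon, \tag{1.3}$$

where $0<\varepsilon<1$. Otherwise the stored vectors are discarded and the method restarts with $s_k=-g_k$. These are steps 16 and 4 of Algorithm 3.1 in [8], where $\varepsilon=10^{-3}$. The theorems of [8] concern the method without this test.

Conditions like (1.3) have served to guarantee convergence at least since Zoutendijk [15]. Shanno [14] used an angle test to restart conjugate gradients. Chan–Renous-Legoubin and Royer [1] used related restarts to obtain bounds like those of steepest descent for nonconvex functions.

Results on the rate mostly concern other kinds of restart, or none. Cohen [2] proved $n$-step quadratic convergence of periodically restarted conjugate gradients. Crowder and Wolfe [3] and Powell [10] showed that convergence without restarts can be merely linear, even in a region where $F$ is quadratic. A similar effect was recently exhibited for subspace minimization in [7]. The worst-case bounds for nonlinear conjugate gradients in [4], and for variable preconditioning in [6], are no better than those of steepest descent.

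We ask whether the test (1.3) can itself improve the worst-case rate, and whether the answer depends on $m$. For a run of the method put

$$N=\inf\{t>0:\ F_k=O(e^{-k/t})\}.$$

Fix any rule for the free parameters. Let $N_m(\varepsilon,\kappa)$ be the supremum of $N$ over all dimensions, all functions as above with $\operatorname{cond}G\le\kappa$, and all starting points. For steepest descent this supremum is asymptotic to $\kappa/4$. We prove that

$$\tfrac1{21}\min(\kappa,\ \varepsilon\kappa+\varepsilon^{-2})\le N_1(\varepsilon,\kappa)\le\min(\kappa,\ \varepsilon\kappa+\varepsilon^{-2})\qquad(\kappa\ge50), \tag{1.4}$$

$$N_1(\varepsilon,\kappa)\sim\max\left(\frac{\varepsilon\kappa}{\sqrt{32}},\ \frac1{\varepsilon^2}\right)\qquad(\varepsilon\to0,\ \varepsilon^2\kappa\to\infty), \tag{1.5}$$

$$\inf_\varepsilon N_1(\varepsilon,\kappa)\sim(\kappa^2/32)^{1/3}\qquad(\kappa\to\infty), \tag{1.6}$$

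whereas

$$\liminf_{\kappa\to\infty}\ \frac1\kappa\inf_\varepsilon N_m(\varepsilon,\kappa)>0\qquad\text{for every fixed }m\ge2. \tag{1.7}$$

For $m=1$ the iterates are those of the Hestenes–Stiefel and Polak–Ribière methods with the same test, so (1.4)–(1.6) apply to these methods too. We also find exactly when the test preserves quadratic termination.

## 2. PROPERTIES OF THE METHOD FOR QUADRATIC FUNCTIONS

We describe a step by the vector $q_k=-d_k/\sigma_k$. Then $g_k^Tq_k=1$ and $g_{k+1}^Tq_k=0$, and the cosine of the angle between $d_k$ and $-g_k$ is $1/(\|g_k\|\|q_k\|)$.

A finite or infinite sequence of pairs of vectors $(g_k,q_k)$, $k\ge k_0$, will be called a *chain* if

$$g_j^Tq_k=\begin{cases}1,&k-m\le j\le k,\\0,&k<j\le k+m,\end{cases} \tag{2.1}$$

$$g_k\in\operatorname{span}\{q_j:\ k-m\le j\le k\}, \tag{2.2}$$

where only indices of the sequence are considered. The following lemma is a form of Theorem 2.1 of [8] that makes no reference to a quadratic function.

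**Lemma 2.1.** Let $(g_k,q_k)$ be a chain. Let $H_k$ be built from $d_i=-\sigma_iq_i$ and $y_i=g_{i+1}-g_i$, $\max(k_0,k-m)\le i<k$, with arbitrary $\sigma_i>0$. Then $H_kg_k$ is a positive multiple of $q_k$ for all values of the free parameters.

*Proof.* Put $l=\max(k_0,k-m)$. By (2.1), $d_i^Tg_k=0$ and $V_ig_k=g_k$ for $l\le i<k$. Hence $H_kg_k$ is a positive multiple of $V_{k-1}^T\cdots V_l^Tg_k$. Also by (2.1), $V_i^T=I+q_iy_i^T$ annihilates $q_i$ and fixes $q_{i+1},\dots,q_k$. So only the last term of the expansion (2.2) survives. Its coefficient is $\|g_k\|^2$, as multiplication of the expansion by $g_k^T$ shows. □

In the rest of this section $F(x)=\frac12x^TGx$. The method of conjugate gradients [5] has mutually orthogonal gradients and conjugate steps, and

$$q_k=\sum_{j=0}^k\frac{g_j}{\|g_j\|^2},\qquad S_k:=\|q_k\|^2=\sum_{j=0}^k\frac1{\|g_j\|^2}. \tag{2.3}$$

These vectors form a chain for every $m$. Therefore each *cycle* of our method, that is, the steps from one start to the next, consists of conjugate gradient steps. Counting from the beginning of the cycle, we have the familiar formula (see [11], [15])

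$$c_k^{-2}=\|g_k\|^2S_k. \tag{2.4}$$

It also holds for the rejected direction at the end of the cycle. Put

$$a_\varepsilon=\sqrt{4+2\varepsilon^{-2}}-2,\qquad M(a)=\frac\kappa{4a}+\frac a2 .$$

The product $\varepsilon a_\varepsilon$ decreases from $\sqrt2$ to $\sqrt6-2$ as $\varepsilon$ increases from 0 to 1.

**Theorem 2.1.** If $F$ is quadratic, $\operatorname{cond}G\le\kappa$ and $0<a\le a_\varepsilon$, then for every $m$ and all free parameters

$$F_k\le e^{4-k/M(a)}F_0 .$$

This remains true if a restart is also permitted when $c_k=\varepsilon$.

*Proof.* We may suppose that $F_k>0$ and that the eigenvalues of $G$ lie in $[1,\kappa]$. Divide the first $k$ steps into cycles, the last of which may be incomplete. Consider one cycle, number its points $x_0,\dots,x_l$, and put $E_j=2F_j$.

For $j\le l$ we have $g_j^Tx_l=x_j^Tg_l=E_l$. Hence (2.3) gives $S_lE_l=q_l^Tx_l\le\sqrt{S_lE_l}$, that is,

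$$S_lE_l\le1. \tag{2.5}$$

If the cycle ends with a restart, (2.4) and (2.5) give $\|g_l\|^2\ge\varepsilon^{-2}E_l$. If it is not the first cycle, the same argument applied to its predecessor gives $\|g_0\|^2\ge\varepsilon^{-2}E_0\ge\varepsilon^{-2}E_l$.

Let $u=\sum_{j<l}(-1)^jd_j$. By conjugacy, $u^TGu=E_0-E_l$. By orthogonality of the gradients,

$$\kappa(E_0-E_l)\ge\|Gu\|^2=\|g_0\|^2+\|g_l\|^2+4\sum_{0<j<l}\|g_j\|^2 .$$

The last sum is at least $(l-1)^2/S_l\ge(l-1)^2E_l$ by the Schwarz inequality and (2.5). Thus every cycle other than the first and the last satisfies

$$\frac{E_0}{E_l}\ge1+\frac{2\varepsilon^{-2}+4(l-1)^2}\kappa\ge1+\frac{4al}\kappa. \tag{2.6}$$

The second inequality holds because $(2+a)^2\le4+2\varepsilon^{-2}$. Moreover, every cycle satisfies the Chebyshev bound for conjugate gradients (see [12]),

$$\frac{E_0}{E_l}\ge\cosh^2\left(l\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\right)\ge\cosh^2\frac{2l}{\sqrt\kappa}. \tag{2.7}$$

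We use (2.6) when $l<a$ and (2.7) when $l\ge a$. Since $t^{-1}\log(1+t)$ decreases, $t^{-1}\log\cosh t$ increases and $\cosh^2t\ge1+t^2$, both cases give

$$\frac1l\log\frac{E_0}{E_l}\ge\frac1a\log\left(1+\frac{4a^2}\kappa\right)\ge\frac1{M(a)} .$$

The last step uses $\log(1+t)\ge2t/(2+t)$. This estimate can fail only for the first and last cycles, and only if their length is less than $a\le2M(a)$. Summing over the cycles proves the theorem. □

Taking $a=\min(a_\varepsilon,\sqrt\kappa)$ shows that $O(\sqrt\kappa+\varepsilon\kappa)$ iterations suffice for a fixed reduction of a quadratic function. To see that the term $\varepsilon\kappa$ is necessary, we arrange for the test to reject precisely the step that would reach the minimizer.

**Lemma 2.2.** Let $G$ be a positive definite tridiagonal matrix with indices $0,\dots,l$ and negative entries next to the diagonal. Suppose that reversing the order of the indices leaves $G$ unchanged. Let $w$ satisfy $w_0>0$ and $(Gw)_j=0$ for $j<l$. Start with $g_0=e_0$, the first coordinate vector. Then, up to the first restart,

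$$c_k^2=\frac{w_k^2}{w_0^2+\dots+w_k^2},\qquad k\le l. \tag{2.8}$$

If these numbers are at least $\varepsilon^2$ for $k<l$ and less than $\varepsilon^2$ for $k=l$, the method never terminates and $N=l/\log(w_l^2/w_0^2)$.

*Proof.* The point $x_k$ minimizes $F$ on $x_0+\operatorname{span}(e_0,\dots,e_{k-1})$, so $g_k$ is a multiple of $e_k$. Moreover $w^T(g_k-g_0)=(Gw)^T(x_k-x_0)=0$. Thus $g_k=(w_0/w_k)e_k$, and (2.4) gives (2.8). After the restart at $k=l$, the next cycle is the mirror image of the first, multiplied by $w_0/w_l$. This repeats indefinitely. □

**Theorem 2.2.** For any $m$ and any free parameters, the method terminates from every starting point on every quadratic function with $\operatorname{cond}G\le\kappa$ if and only if

$$\varepsilon\le\frac{2\sqrt\kappa}{\kappa+1}. \tag{2.9}$$

*Proof.* A conjugate gradient step with $k\ge1$ minimizes $F$ on $x_k+\operatorname{span}(g_k,d_{k-1})$. It is therefore parallel to $\bar G^{-1}g_k$, where $\bar G$ is the compression of $G$ to that plane. The Kantorovich inequality gives $c_k\ge2\sqrt\kappa/(\kappa+1)$. So no restart occurs under (2.9).

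If (2.9) fails, there is $\lambda_0\in(1,\kappa)$ with $2\sqrt{\lambda_0}/(\lambda_0+1)=\varepsilon$. For $\lambda\in(\lambda_0,\kappa)$ put

$$p=\frac{2\lambda}{\lambda+1},\qquad r=\frac{\lambda^2+1}{\lambda+1},\qquad b=\frac{\sqrt\lambda(\lambda-1)}{\lambda+1}.$$

Let $G$ have diagonal $(r,p,p,r)$ and adjacent diagonals $(-b,-\eta,-b)$. For $\eta=0$ its eigenvalues are 1 and $\lambda$, so $\operatorname{cond}G\le\kappa$ for small $\eta>0$. With $w_0=1$ we have $w_1=r/b$, $w_2=\lambda/(b\eta)$ and $w_3/w_2\to p/b$ as $\eta\to0$. Hence

$$c_1^2=\frac{r^2}{r^2+b^2},\qquad c_2^2\to1,\qquad c_3^2\to\frac{p^2}{p^2+b^2}=\frac{4\lambda}{(\lambda+1)^2}<\varepsilon^2 .$$

Since $r>p$ at $\lambda=\lambda_0$, we have $c_1>\varepsilon$ for $\lambda$ close to $\lambda_0$. Lemma 2.2 then applies for small $\eta$. □

**Theorem 2.3.** Let $\kappa\ge50$ and $\varepsilon^2(\kappa-1)\ge11$. There are a quadratic function with $\operatorname{cond}G\le\kappa$ and a starting point such that, for every $m$ and all free parameters,

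$$N\ge\tfrac1{10}\min(\varepsilon,\tfrac12)(\kappa-1). \tag{2.10}$$

If $\varepsilon\to0$ and $\varepsilon^2\kappa\to\infty$, the right-hand side can be replaced by $(1-o(1))\varepsilon\kappa/\sqrt{32}$.

*Proof.* First let $\varepsilon\le\frac12$. Take $0<\vartheta<1$ and put

$$l=\left\lceil\frac1{\sqrt2\,\varepsilon}\right\rceil,\qquad b=\vartheta\varepsilon^2,\qquad\delta^2=\frac{b(l-1)}{1-2b},\qquad v=(\delta,1,\dots,1,\delta)^T\in R_{l+1}.$$

Then $2\le l\le\varepsilon^{-2}$, $0<\delta<1$ and $\delta^2/\|v\|^2=b$. Let $r_0=r_l=\delta^{-2}$, let $r_j=2$ otherwise, and put $\beta_j=r_j+r_{j+1}$. Define $G$ by

$$z^TGz=\|z\|^2+(\kappa-1)\sum_{j<l}\frac1{\beta_j}\left(\frac{z_{j+1}}{v_{j+1}}-\frac{z_j}{v_j}\right)^2 .$$

By the Schwarz inequality, the $j$-th term of the sum is at most $z_j^2/(r_jv_j^2)+z_{j+1}^2/(r_{j+1}v_{j+1}^2)$. These bounds add up to $\|z\|^2$, so the eigenvalues of $G$ lie in $[1,\kappa]$.

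In Lemma 2.2 write $w_j=v_jh_j$ with $h_0=1$. Summing the equations $v_j(Gw)_j=0$ gives

$$h_{k+1}-h_k=\frac{\beta_k}{\kappa-1}\sum_{j\le k}v_j^2h_j,\qquad k<l .$$

So $h_k$ increases, and $\log(h_{k+1}/h_k)\le\beta_k(\kappa-1)^{-1}\sum_{j\le k}v_j^2$. Adding these inequalities and pairing $k$ with $l-1-k$, we obtain

$$\log h_l^2\le\frac{\|v\|^2}{\kappa-1}\sum_{k<l}\beta_k=\frac1{\kappa-1}\left(\frac2b+\frac{4(l-1)^2}{1-2b}\right)\le D,$$

where

$$D=\frac1{\varepsilon^2(\kappa-1)}\left(\frac2\vartheta+\frac2{1-2\vartheta\varepsilon^2}\right).$$

Since $w_0\le\dots\le w_{l-1}$, formula (2.8) gives $c_k^2\ge1/l\ge\varepsilon^2$ for $k<l$. It also gives $c_l^2\le bh_l^2\le\vartheta e^D\varepsilon^2$. Thus Lemma 2.2 yields

$$N\ge\frac1{\sqrt2\,\varepsilon D}\qquad\text{whenever }\vartheta e^D<1 .$$

For $\vartheta=\frac12$ we have $D<7/(\varepsilon^2(\kappa-1))<\log2$, which gives (2.10). In the limiting case $D\to0$ for each fixed $\vartheta<1$, and letting $\vartheta\to1$ gives the last assertion.

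The example with $\varepsilon=\vartheta=\frac12$ has $l=2$, $c_1^2\ge\frac67$ and $c_2^2<\frac14$. It therefore serves for all $\frac12\le\varepsilon\le0.9$. For $\varepsilon>0.9$, use Lemma 2.2 with $l=1$ and eigenvalues $1,\kappa$. Then $w_1/w_0=(\kappa+1)/(\kappa-1)$, $c_1<0.9$ and $N\ge(\kappa-1)/4$. □

## 3. CONSTRUCTION OF NONQUADRATIC PROBLEMS

On a nonquadratic function, the method can enter a quadratic region with stored vectors that were not generated by conjugate gradients. We first construct slow sequences in such a region, and then the means of reaching them from an ordinary start.

Let $0<\rho<1$ and $\tau=\sqrt{1-\rho^2}$. A *spiral* is a sequence $x_k=\rho^kU^kx_0\ne0$ in $E=R_{m+2}$ with the following properties. The matrix $U$ is orthogonal and commutes with a symmetric positive definite matrix $G$, and the vectors $g_k=Gx_k$, $q_k=-d_k/\sigma_k$ satisfy (2.1) and (2.2) for all integers $k$. The *cosine* $1/(\|g_k\|\|q_k\|)$ of a spiral does not depend on $k$. The idea of using a rotation combined with a contraction comes from the three-dimensional example in [3] (see also [10]).

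**Lemma 3.1.** (a) For $m=1$ and every $\tau\in(0,1)$ there is a spiral with cosine $\tau$ and $\operatorname{cond}G\le8/\tau^2$.

(b) For fixed $m\ge2$ and all sufficiently small $\tau$ there is a spiral with $\operatorname{cond}G\le17/\tau^2$, whose cosine has a positive limit as $\tau\to0$.

*Proof.* In an orthonormal basis $v,u_0,\dots,u_m$ define the orthogonal matrix $U$ by

$$Uv=\rho v+\tau u_0,\qquad Uu_j=u_{j+1}\quad(j<m),\qquad Uu_m=\pm(\tau v-\rho u_0).$$

Then $v^TU^jv=\rho^j$ for $0\le j\le m+1$. An eigenvector $av+\sum b_ju_j$ with eigenvalue $\zeta$ satisfies

$$b_{j-1}=\zeta b_j,\qquad(\zeta-\rho)a=\pm\tau b_m,\qquad(\zeta^{m+1}\pm\rho)b_m=\tau a .$$

So the eigenvalues are simple. They and the squared lengths $\nu(\zeta)$ of the corresponding components of $v$ are given by

$$\zeta^{m+1}(\zeta-\rho)=\pm(1-\rho\zeta),\qquad\nu(\zeta)=\frac{\tau^2}{\tau^2+(m+1)|\zeta-\rho|^2}. \tag{3.1}$$

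Let $G=\lambda(U)$, where $\lambda(\zeta)=\lambda(\bar\zeta)>0$, and let $x_0=G^{-1/2}v$. Then $x_i^TGx_j=\rho^{2\max(i,j)}$ for $|i-j|\le m+1$. This gives $\sigma_k=\tau^2\rho^{2k}$, the relations (2.1), and also $g_{k+m+1}^Tq_k=0$. The vectors $q_{k-m},\dots,q_k$ are independent by (2.1), so they span the hyperplane orthogonal to $g_{k+1}$. Hence (2.2) holds provided that $g_k^Tg_{k+1}=0$, that is,

$$\sum\nu(\zeta)\lambda(\zeta)\operatorname{Re}\zeta=0. \tag{3.2}$$

The cosine is $\tau^2/(\|g_0\|\|d_0\|)$, where

$$\|g_0\|^2=\sum\nu(\zeta)\lambda(\zeta),\qquad\|d_0\|^2=\sum\nu(\zeta)\frac{|\zeta-\rho|^2}{\lambda(\zeta)} .$$

(a) Take the lower sign and $\lambda(\zeta)=|\zeta-\rho|^2$. The relations $\sum\nu(\zeta)\zeta^j=\rho^j$, $j=0,1,2$, give (3.2), $\|g_0\|=\tau$ and $\|d_0\|=1$. Equation (3.1) becomes $(\zeta+1)(\zeta^2-(1+\rho)\zeta+1)=0$. So $G$ has the eigenvalues $(1+\rho)^2$ and $1-\rho$, whose ratio is $(1+\rho)^3/\tau^2\le8/\tau^2$.

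(b) Take the upper sign. One eigenvalue is $\zeta=1$, and $\nu(1)\to1$ as $\tau\to0$. The others tend to the roots $\omega$ of $\omega^{m+1}=-1$, and for them $\nu(\zeta)|\zeta-\rho|^2/\tau^2\to1/(m+1)$. Put $\lambda(\zeta)=|\zeta-\rho|^4\le16$ for $\zeta\ne1$. Since $m\ge2$, we have $\sum\omega=\sum\omega^2=0$, and therefore

$$\frac1{\tau^2}\sum_{\zeta\ne1}\nu(\zeta)\lambda(\zeta)\operatorname{Re}\zeta\ \to\ \frac1{m+1}\sum_\omega(2-2\operatorname{Re}\omega)\operatorname{Re}\omega=-1 .$$

Thus (3.2) determines a positive value $\lambda(1)\sim\tau^2$. For small $\tau$ it is the least eigenvalue, and $\operatorname{cond}G\le17/\tau^2$. Finally,

$$\frac{\|g_0\|^2}{\tau^2}\to3,\qquad\frac{\|d_0\|^2}{\tau^2}\to\frac14+\frac1{m+1}\sum_\omega|1-\omega|^{-4},$$

so the cosine has a positive limit. □

The limiting cosine is about $0.60$ for $m=2$ and $0.44$ for $m=3$. With two or more stored steps, slow convergence therefore need not produce a bad angle.

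**Lemma 3.2.** Let $x_k$ be a spiral in $E\subset R_n$. Let $(g_k,q_k)$, $k\ge k_0$, where $k_0\le0$, be a chain in $R_n$ such that:

(i) for $k\ge1$, the vector $q_k$ is that of the spiral, while $g_k-Gx_k$ is orthogonal to $E$ and vanishes for $k>m$;

(ii) $g_k^Tq_j\le\frac12$ whenever $j\le0$ and $k>j$.

Then there are an infinitely differentiable uniformly convex function $F$ and a starting point with the following properties. The Hessian matrix at the minimizer has condition number $\operatorname{cond}G$. For all free parameters and every $\varepsilon\le\inf_k1/(\|g_k\|\|q_k\|)$, no restart occurs and $N=1/|\log(1-\tau^2)|$.

*Proof.* Keep the points $x_k$, $k\ge1$, and put $F_k=\frac12x_k^TGx_k$. Add an index $\infty$ with $x_\infty=g_\infty=0$ and $F_\infty=0$. By (i),

$$F_i>F_k+g_k^T(x_i-x_k),\qquad i\ne k, \tag{3.3}$$

for these indices. For $j=0,-1,\dots,k_0$ in turn, define $x_j=x_{j+1}+\sigma_jq_j$ and $F_j=\frac34\sigma_j$, with $\sigma_j>0$ to be chosen. The data with $k>j$ are bounded. Hence, by (ii) and $g_j^Tq_j=1$, both

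$$F_j-F_k-g_k^T(x_j-x_k)\qquad\text{and}\qquad F_k-F_j-g_j^T(x_k-x_j)$$

are at least $\frac14\sigma_j-O(1)$, uniformly in $k>j$. A large $\sigma_j$ therefore preserves (3.3).

Extend $G$ to $E^\perp$ as one of its eigenvalues times $I$, and write $\|x\|_G^2=x^TGx$. Take $0<t_0<\|x_m\|_G$, different from all $\|x_k\|_G$. Let $J$ be the finite set of indices $j$ with $j\le m$ or $\|x_j\|_G>t_0$. For $0<\eta<1$ choose a smooth function $\chi$ with $\chi(t)=t^2/2$ for $t\le t_0$, with $\eta\le\chi''<1$ for $t>t_0$, and with $\chi''=\eta$ for $t\ge2t_0$. The functions

$$\varphi(x)=\chi(\|x\|_G),\qquad\varphi_j(x)=F_j+g_j^T(x-x_j)+\eta\|x-x_j\|^2\quad(j\in J)$$

are smooth and uniformly convex.

Choose first $t_0$ and then $\eta$ small. Then $\varphi(x_j)<F_j$ for all $j\in J$. For $j\ge1$ this follows from $\chi(t)<t^2/2$, $t>t_0$, and for $j\le0$ from $\chi(t)\le2t_0t+\eta t^2/2$. By (3.3), including the index $\infty$, the differences $F_k-\varphi_j(x_k)$, $k\ne j$, have a positive lower bound. Thus at each $x_k$ one of our functions exceeds the others by a fixed margin. It is $\varphi_k$ if $k\in J$, and $\varphi$ otherwise.

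Convolve the maximum function of $|J|+1$ variables with a smooth even probability density of sufficiently small support. Substitute $\varphi$ and the $\varphi_j$, and call the result $F$. It is smooth. It is uniformly convex, being an average of maxima of functions with a common modulus of convexity. Near each $x_k$ it equals the dominant function. So $g(x_k)=g_k$, and $F(x)=\frac12x^TGx$ near the origin.

Start at $x_{k_0}$. By Lemma 2.1 and induction, the direction at $x_k$ is a positive multiple of $-q_k$, and it passes the test. The line search ends at $x_{k+1}$ because $g_{k+1}^Tq_k=0$. Finally, $F_{k+1}=\rho^2F_k$ for $k\ge1$. □

For $m\ge2$ we also need an initial chain whose last gradients are almost orthogonal to all of its last steps.

**Lemma 3.3.** Let $m\ge2$ and $\delta>0$. There is a chain $(g_k,q_k)$, $1\le k\le3m$, with $g_k^Tq_j\le\frac12$ for all $k>j$ and with the following property. If $P$ is the orthogonal projector on the span of the last $m$ vectors $q_k$, then $\|Pz\|\le\delta\|z\|$ for every $z$ in the span of the last $m$ vectors $g_k$.

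*Proof.* We work in $R_{3m}$ and let $\eta\to0+$. For $1\le j\le m$, put $g_j=\eta e_j$ for odd $j$, $g_j=e_j$ for even $j$, and $q_j=\sum_{i\le j}g_i/\|g_i\|^2$. For $k=m+j$, $1\le j\le m$, put

$$\begin{aligned}g_k&=\eta e_k,&q_k&=q_{k-1}+e_k/\eta&&(j\text{ odd}),\\g_k&=e_k+e_j-\eta e_{j-1},\quad&q_k&=q_{k-1}+(g_k-q_j)/\|g_k\|^2&&(j\text{ even}).\end{aligned}$$

The vectors $g_{m+1},\dots,g_{2m}$ are mutually orthogonal. Each $q_i$, $m<i\le2m$, is a combination of $q_m$, of $g_{m+1},\dots,g_i$, and of vectors $q_j$ with even $j\le m$. It follows that the only nonzero products $g_k^Tq_i$ with $k>i$ are $g_{m+j}^Tq_{j-1}=-1$ for even $j$, and here the indices differ by $m+1$. Also, for $m<k\le2m$, the vector $q_k-q_{k-1}$ is orthogonal to $g_{k-m},\dots,g_{k-1}$ and has product 1 with $g_k$. So these $2m$ pairs form a chain.

Write $L_k=\operatorname{span}(q_{k-m+1},\dots,q_k)$. Any nonzero $g_k\perp L_{k-1}$ extends a chain, because (2.1) is then a nonsingular triangular system for $q_k\in g_k/\|g_k\|^2+L_{k-1}$. By (2.1),

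$$L_k=(L_{k-1}+\operatorname{span}g_k)\cap y_{k-m}^\perp. \tag{3.4}$$

Let $b_j$ be the sum of $e_{2m+j}$ and all $e_i$ with even $i\le m$. Take $0<t<1/m$. For $j=1,\dots,m$, let $g_{2m+j}$ be the projection of $tb_j$ on $L_{2m+j-1}^\perp$.

Let $W$ be spanned by the vectors $e_j,e_{m+j}$ with odd $j\le m$. For $i\le2m$ we have $\eta q_i=\bar q_i+O(\eta)$ with $\bar q_i\in W$. The vector $\bar q_{m+1}$ contains $e_{m+1}$. The subsequent differences $\bar q_{m+j}-\bar q_{m+j-1}$ are $e_{m+j}$ for odd $j$ and $-\frac12(e_1+e_3+\dots+e_{j-1})$ for even $j$. These vectors are independent. Hence $L_{2m}$ is within $O(\eta)$ of an $m$-dimensional subspace $L\subset W$, in the sense of orthogonal projectors.

We show by induction that the same holds for each $L_{2m+j}$. Since $b_j\perp W$, the induction hypothesis gives $g_{2m+j}=t(b_j+O(\eta))\ne0$. Also $y_{m+j}=\bar y_j+O(\eta)$, where $\bar y_j\perp W$. The product $b_j^T\bar y_j$ is $\pm1$ for $j<m$. For $j=m$ it is $t\lfloor m/2\rfloor$ or $t\lfloor m/2\rfloor-1$, so it is never zero. The limiting intersection in (3.4) is therefore transversal and equals $L$, which completes the induction.

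By (3.4), the vectors $g_{2m+j}/t$ do not depend on $t$. Their products with $q_i$, $i\le2m$, stay bounded as $\eta\to0$, because $b_j^T\bar q_i=0$. Fix $t$ so small that $g_{2m+j}^Tq_i\le\frac12$ for all small $\eta$. The remaining products with $2m<i<2m+j$ vanish by (2.1). The last $m$ gradients tend to the independent vectors $tb_j\perp L$, so any sufficiently small $\eta$ gives the assertion. □

## 4. RATE OF CONVERGENCE FOR NONQUADRATIC FUNCTIONS

We begin with $m=1$. Here $H_kg_k$ is a positive multiple of

$$p_k=g_k-\frac{y_{k-1}^Tg_k}{\sigma_{k-1}}d_{k-1}. \tag{4.1}$$

So the iterates depend neither on the free parameters nor on a positive constant factor in $F$. Put

$$M_0=\frac1{|\log(1-\varepsilon^2)|},\qquad M^*=\min\left(\frac\kappa4,\ \max(M(a_\varepsilon),M_0)\right),$$

and note that $\varepsilon^{-2}-1\le M_0\le\varepsilon^{-2}$. A terminating run is continued by zeros.

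**Theorem 4.1.** Let $m=1$ and $t>M^*$. There are $\delta>0$ and an integer $K\ge1$, depending only on $\varepsilon,\kappa,t$, with the following property. If the eigenvalues of $G$ lie in $[1,\kappa]$ and

$$\|g(x)-Gx\|\le\delta\|x\|\qquad\text{whenever }F(x)\le F_k, \tag{4.2}$$

then $F_{k+K}\le e^{-K/t}F_k$. Consequently $N_1(\varepsilon,\kappa)\le M^*$.

*Proof.* First let $F$ be quadratic. Consider nonzero points $x_0,\dots,x_K$ joined by nonzero steps with perfect line search. Let the direction $d_0$ be arbitrary, and let the later directions be chosen by (4.1) and the test, with either decision permitted when $c_j=\varepsilon$. We claim that

$$F_K\le Ce^{-K/M^*}F_0, \tag{4.3}$$

where $C$ depends only on $\varepsilon$ and $\kappa$.

If step $j\ge1$ is not a restart, then $y_j^Td_{j-1}=d_j^Ty_{j-1}=0$. So $g_{j+1}$ is orthogonal to $\operatorname{span}(d_{j-1},d_j)$, which contains $g_j$. Thus every step with $j\ge1$ gives $g_{j+1}^Tg_j=0$ and is at least as good as a steepest descent step (compare [6]). Therefore

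$$F_{j+1}\le\left(\frac{\kappa-1}{\kappa+1}\right)^2F_j\le e^{-4/\kappa}F_j. \tag{4.4}$$

Let $r\ge1$ be the first restart index, with $r=K$ if there is none. For $1\le j<r-1$, formula (4.1) gives $q_{j+1}=q_j+g_{j+1}/\|g_{j+1}\|^2$. The two terms are orthogonal, so

$$\|q_j\|^2=(1-c_{j+1}^2)\|q_{j+1}\|^2\le(1-\varepsilon^2)\|q_{j+1}\|^2 .$$

We also have $1\le\|g_j\|\|q_j\|\le1/\varepsilon$ for $1\le j<r$, and $2F_j\le\|g_j\|^2\le2\kappa F_j$. It follows that

$$F_r\le\kappa\varepsilon^{-2}(1-\varepsilon^2)^{r-2}F_0,$$

which is trivially true for $r=1$ as well. Theorem 2.1 gives $F_K\le e^{4-(K-r)/M(a_\varepsilon)}F_r$. Together with (4.4), this proves (4.3).

Choose $K$ so that $Ce^{-K/M^*}<e^{-K/t}$. Suppose that the theorem has counterexamples with $\delta\to0$. In each of them, divide $x_{k+j}$ and $g_{k+j}$, $0\le j\le K$, by $\sqrt{F_k}$. Identify their span isometrically with a space of dimension at most $2K+2$, and compress $G$ to it. The eigenvalues remain in $[1,\kappa]$.

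By (4.2), $|F(x)-\frac12x^TGx|\le\frac12\delta\|x\|^2$ on the level set. Hence the scaled points are bounded and bounded away from zero. Along a subsequence, the dimension and the pattern of restarts are constant, and the points, gradients and matrices converge. In the limit $g_j=Gx_j$.

Every step of the method satisfies $\varepsilon\|g_j\|\|d_j\|\le y_j^Td_j$, so $\|y_j\|\ge\varepsilon\|g_j\|$. The limiting steps are therefore nonzero, and (4.1) and the test pass to the limit. The limiting sequence is of the kind considered above and has $F_K\ge e^{-K/t}F_0$. This contradicts (4.3).

Finally, every run satisfies $F_k-F_{k+1}\ge\varepsilon^2\|g_k\|^2/(2\Lambda)$, where $\Lambda$ bounds the Hessian matrices on the initial level set. So $x_k\to0$. After normalizing the least eigenvalue of $G$ to 1, condition (4.2) holds for all large $k$, and hence $N\le t$. □

Neither $\delta$ nor $K$ depends on the dimension. We now show that the bound is sharp.

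**Theorem 4.2.** Relations (1.4), (1.5) and (1.6) hold. The infimum in (1.6) is asymptotically attained at $\varepsilon=(\sqrt{32}/\kappa)^{1/3}$. Moreover,

$$N_1(\varepsilon,\kappa)=M_0\qquad\text{if }\ \kappa\ge8\varepsilon^{-2}\ \text{ and }\ M(a_\varepsilon)\le M_0. \tag{4.5}$$

*Proof.* Let $\kappa>8$. Take the spiral of Lemma 3.1(a) with $\tau^2=\max(\varepsilon^2,8/\kappa)$, scaled so that $\|g_1\|=1$. The vector $u=q_1-g_1$ is nonzero and orthogonal to $g_1$. Keep the pairs with $k\ge1$, and for $t>1$ put

$$q_0=\frac ut,\qquad g_0=(1-t)g_1+\frac{tu}{\|u\|^2},\qquad q_{-1}=q_0-\frac{g_0}{\|g_0\|^2},\qquad g_{-1}=\frac{q_{-1}}{\|q_{-1}\|^2}.$$

We have

$$1<\|g_0\|^2\|q_0\|^2=1+(1-1/t)^2\|u\|^2<\|q_1\|^2=\tau^{-2}.$$

So $q_{-1}\ne0$, and all cosines are at least $\tau\ge\varepsilon$. Substitution verifies (2.1) and (2.2) with $k_0=-1$. Since $\|q_{-1}\|\le\|q_0\|=\|u\|/t$, condition (ii) of Lemma 3.2 holds for large $t$. That lemma gives

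$$N_1\ge\frac1{|\log(1-\tau^2)|}\ge\min\left(\varepsilon^{-2},\frac\kappa8\right)-1. \tag{4.6}$$

With Theorem 4.1, the first inequality proves (4.5).

The upper bound in (1.4) follows from Theorem 4.1, because $M(a_\varepsilon)\le\varepsilon\kappa+\varepsilon^{-1}$. For the lower bound let $\kappa\ge50$. If $\varepsilon^2(\kappa-1)<11$, then (4.6) gives $N_1\ge\kappa/15$. If $\varepsilon\ge\frac12$, then (2.10) gives $N_1\ge\kappa/21$. In the remaining case, (2.10) and (4.6) give $N_1\ge\varepsilon\kappa/11$ and $N_1\ge\frac34\varepsilon^{-2}$. This proves (1.4).

Relation (1.5) follows from Theorems 4.1 and 2.3 and from (4.6), because $\varepsilon a_\varepsilon\to\sqrt2$. By (1.4), thresholds that approach the infimum in (1.6) lie between two constant multiples of $\kappa^{-1/3}$. There (1.5) applies, and its right-hand side is least when $\varepsilon^3\kappa=\sqrt{32}$. □

For the value $\varepsilon=10^{-3}$ used in [8], formula (4.5) applies whenever $8\cdot10^6\le\kappa\le5.6\cdot10^9$. Throughout this range, the worst asymptotic convergence factor of the one-step method is exactly $1-10^{-6}$.

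**Theorem 4.3.** For each $m\ge2$ there are positive numbers $\varepsilon_m$ and $\kappa_m$ with the following property. For every $\kappa\ge\kappa_m$ there are an infinitely differentiable uniformly convex function with $\operatorname{cond}G\le\kappa$ and a starting point such that, for all $\varepsilon\le\varepsilon_m$ and all free parameters, no restart occurs and

$$N\ge\frac\kappa{17}-1 .$$

Moreover, (1.7) holds.

*Proof.* Take the spiral of Lemma 3.1(b) with $\tau^2=17/\kappa$, scaled so that $\|g_1\|=1$, and keep its pairs with $k\ge1$. We shall attach the chain of Lemma 3.3 in front of them, enlarging the space as needed.

Let $\Phi$ have $m$ orthonormal columns orthogonal to $E$, and add its $k$-th column to $g_k$, $1\le k\le m$. This preserves (2.1), and it preserves (2.2) for $k>m$. With the modified gradients put

$$A_1=[g_1,\dots,g_m],\qquad B_1=[q_1,\dots,q_m].$$

Then $A_1^TB_1=\Delta$, the upper triangular matrix of ones. Let $R$ be the upper triangular matrix for which $\Delta R$ is the upper triangular part of $A_1^TA_1$, including the diagonal. Put

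$$Z=A_1-B_1R,\qquad h=g_1-\Phi Z^Tg_1 .$$

Then $A_1^TZ$ is strictly lower triangular, and

$$\Phi^TZ=I,\qquad Z^Th=0,\qquad B_1^Th=\mathbf 1,$$

where $\mathbf 1$ is the vector of ones. By Lemma 3.1(b), the matrices $A_1$ and $B_1$ stay bounded as $\kappa\to\infty$. So $\|Z\|\le\Lambda$ for large $\kappa$, where $\Lambda$ depends only on $m$.

Take the chain of Lemma 3.3 with $\delta=1/(2\Lambda)$. It depends only on $m$. Let the columns of $A$ and $B$ be its last $m$ vectors $g_k$ and $q_k$, so that $A^TB=\Delta$. Both $Z^TZ$ and $B^TB$ are positive definite. Their Cholesky factorizations in reversed order give a nonsingular lower triangular matrix $C$ with $C^TZ^TZC=B^TB$. For $t>0$ put

$$B_0=t^{-1}ZC,\qquad A_0=t\,\Phi C^{-T}\Delta^T+h\mathbf 1^T+\Psi,$$

where the columns of $\Psi$ are orthogonal to $E$ and to the columns of $\Phi$. Give the columns of $A_0$ and $B_0$ the indices $1-m,\dots,0$. We have

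$$A_0^TB_0=\Delta,\qquad A_0^TB_1=\mathbf 1\mathbf 1^T,\qquad A_1=B_1R+tB_0C^{-1},$$

and $A_1^TB_0$ is strictly lower triangular. These relations give (2.1) across the junction, and (2.2) for $1\le k\le m$.

As $t\to\infty$, the matrix $t^{-2}(A_0-\Psi)^T(A_0-\Psi)$ tends to $\Delta(C^TC)^{-1}\Delta^T$. Since $B^TB\preceq\Lambda^2C^TC$, Lemma 3.3 gives

$$\Delta(C^TC)^{-1}\Delta^T\preceq\Lambda^2A^TB(B^TB)^{-1}B^TA\preceq\tfrac14A^TA .$$

The matrix $A^TA$ is positive definite. For large $t$ we can therefore choose $\Psi$ so that $A_0^TA_0=t^2A^TA$. Then $[A_0,B_0]$ and $[tA,t^{-1}B]$ have the same Gram matrix.

Scale the whole chain of Lemma 3.3 by $(g,q)\mapsto(tg,q/t)$. Map it into our space by a linear isometry taking its last $m$ pairs to the columns of $A_0,B_0$. We obtain a chain with $k_0=1-3m$ that satisfies condition (i) of Lemma 3.2. Condition (ii) holds for $k\le0$ by Lemma 3.3. For $k\ge1$ it holds when $t$ is large, since $\|g_k\|\le\sqrt2$ and $q_j=O(1/t)$ for $j\le0$.

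For $k\le0$, the products $\|g_k\|\|q_k\|$ are those of a fixed finite chain. For $k\ge1$ they are bounded, uniformly for large $\kappa$, by Lemma 3.1(b). Let $1/\varepsilon_m$ be a common bound. Lemma 3.2 proves the first assertion.

For $\varepsilon>\varepsilon_m$ and large $\kappa$, Theorem 2.3 gives $N_m\ge\frac1{10}\min(\varepsilon_m,\frac12)(\kappa-1)$. The two bounds together prove (1.7). □

## 5. CONCLUSION

With one stored step, a run that keeps passing the angle test has an asymptotic convergence factor of at most $1-\varepsilon^2$. Premature restarts can cost about $\varepsilon\kappa/\sqrt{32}$ iterations per reduction by the factor $e$. Balancing these effects gives the order $\kappa^{2/3}$, and no constant threshold reaches the order $\sqrt\kappa$ of linear conjugate gradients. With two or more stored steps, a run can converge at the speed of steepest descent, up to a constant factor, while its cosines stay bounded away from zero.

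The results assume perfect line search, and for nonquadratic functions they are local. The constants $\varepsilon_m$ have not been evaluated, so we do not assert that $\varepsilon_m\ge10^{-3}$. The slow problems are specially constructed and do not contradict the good average performance of $m=3$ reported in [8].
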